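# Curvature Flow of Teacher Filtering in Denoising Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising anomaly detector can clean its own training data. A moving-average teacher scores observations by the norm of its predicted correction, and a student trains on the lowest-scoring fraction. We ask which observations this feedback loop keeps. For population data and an exact student, we prove that at small noise $\sigma$ the boundary of the kept set moves with normal velocity
$$V=-H+(\pi-2)\,\partial_\nu\log p+\lambda(t).$$
Here $H$ is mean curvature, $p$ is the data density, and $\lambda$ preserves the kept probability. The error is $O(\sigma)$, uniformly over all teacher decays, while the flow is smooth and meets a geometric condition that every convex set satisfies. The equilibria are critical points of an isoperimetric problem with weight $p^{2-\pi}$, and need not be highest-density regions. The flow can erase the densest cluster, retain a cluster of arbitrarily low density, or trim only one tail of a symmetric law. It also has periodic solutions, so in general no objective strictly decreases along it.

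## 1 Introduction

Anomaly detectors are often trained on data that already contain anomalies. A common remedy is to let the detector discard the observations it finds most suspicious and then train on the rest. The training set then depends on the model, which in turn depends on the training set. What the final detector treats as normal is decided by this loop.

The K-DSM paper (Anonymous, 2026) builds such a loop on denoising score matching (DSM). An exponential moving average (EMA) of the network scores each clean observation by its output norm, and only the lowest-scoring 80% enter the update. This raises mean AUC-PR under contamination from 0.189 to 0.343. That paper cautions that averaging need not produce a correct density ranking or prevent feedback errors. It does not determine what the filter selects.

We answer this question in the small-noise limit. Filtering cuts a sharp edge into the training distribution. In noise units, the score due to the data density has size $\sigma$, while the score due to the edge has size one. The teacher therefore mostly detects its own earlier decisions. The next-order terms, which involve the curvature of the edge, determine how those decisions change. Our contributions are the following.

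- **A curvature limit.** The kept set follows a probability-preserving curvature flow, with error $O(\sigma)$. The percentile threshold tends to $\sqrt{2/\pi}$, whatever the density, dimension or kept fraction (Theorem 1).
- **The role of the teacher.** The estimate is uniform over EMA decays in $[0,1)$. In the limit, the decay changes only the clock.
- **Equilibria and cycles.** Equilibria have constant mean curvature for the weight $p^{2-\pi}$ (Proposition 1). Some smooth planar densities admit periodic solutions (Theorem 2).
- **Consequences for detection.** Heavy tails can break symmetry. Whether a rare cluster survives depends on its width, with a threshold that is asymptotically independent of its weight (Section 4).

## 2 Teacher Filtering as a Curvature Flow

**Self-filtered DSM.** Let $P$ have density $p$ on $\mathbb R^d$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. When training is restricted to a set $A$, the DSM minimizer in noise units is (Vincent, 2011)
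$$f_A(x)=\frac1{Z_A(x)}\int_A\frac{z-x}{\sigma}\,\phi_\sigma(z-x)p(z)\,dz,\qquad Z_A(x)=\int_A\phi_\sigma(z-x)p(z)\,dz. \tag{1}$$
Fix a kept fraction $\gamma\in(0,1)$, a decay $\rho\in[0,1)$ and an initial set $\Omega_0$. Starting from the teacher $g_0=f_{\Omega_0}$, the filter repeats
$$A_k=\{x\in\operatorname{supp}P:\|g_k(x)\|\le\theta_k\},\qquad g_{k+1}=\rho g_k+(1-\rho)f_{A_k}, \tag{2}$$
where $\theta_k$ is the smallest threshold with $P(A_k)\ge\gamma$.

This model averages outputs, which agrees with averaging weights when the network is linear in its trainable weights. It also covers K-DSM's feature-wise noise. Noise scales $\sigma D_0$, with $D_0$ fixed and diagonal, reduce to (1) in the coordinates $D_0^{-1}x$.

### 2.1 The Score at the Edge of the Kept Set

A *domain* is a compact set, possibly disconnected, that is the closure of an open set with smooth boundary. Write $\nu$ for its outward normal and $H$ for the sum of its principal curvatures, which is positive on spheres. Set
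$$c=\pi-2,\qquad \mathcal H=H-c\,\partial_\nu\log p .$$
Let $M(s)=\phi(s)/\Phi(-s)$ be the inverse Mills ratio of the standard Gaussian. It satisfies $M'>0$, $M(0)=\sqrt{2/\pi}$ and $M'(0)=2/\pi$.

At signed distance $\sigma s$ from the boundary of a domain, the score norm tends to $M(s)$. On the boundary it equals $M(0)+\sigma\mathcal H/\pi+O(\sigma^2)$ (Lemma 1). A level set of the score near the boundary is therefore displaced by about $-\sigma^2\mathcal H/2$, plus a constant. This suggests the flow with outward normal velocity
$$V=-\mathcal H+\lambda(t),\qquad \lambda(t)=\frac{\int_{\partial\Omega_t}\mathcal H\,p\,dS}{\int_{\partial\Omega_t}p\,dS}. \tag{3}$$
The choice of $\lambda$ keeps $P(\Omega_t)$ constant.

### 2.2 The Small-Noise Limit

**Admissible solutions.** A smooth solution $(\Omega_t)_{0\le t\le T}$ of (3) with $P(\Omega_0)=\gamma$ is *admissible* if, for every $t$:

1. the density $p$ is smooth and positive near $\Omega_t$;
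2. no point of $\operatorname{supp}P\setminus\Omega_t$ lies in the convex hull of its nearest points in $\Omega_t$.

Convex sets always satisfy the second condition. The condition cannot simply be dropped. If $P$ and $\Omega_0$ are symmetric about a point of $\operatorname{supp}P\setminus\Omega_0$, that point has score zero and is kept at once.

**Theorem 1 (Curvature limit of the filter).** *Let $d\ge1$ and let $(\Omega_t)_{0\le t\le T}$ be admissible. There are $\sigma_0,C>0$ such that the following holds for all $\sigma\le\sigma_0$, all $\rho\in[0,1)$, and all $k\ge0$ with*
$$t_k:=\tfrac12\sigma^2\bigl(1+(1-\rho)k\bigr)\le T.$$
*The set $A_k$ has probability $\gamma$ and is obtained from $\Omega_{t_k}$ by moving each boundary point along its normal by at most $C\sigma$. Moreover,*
$$\Bigl|\theta_k-\sqrt{2/\pi}-\frac{\sigma}{\pi}\lambda(t_k)\Bigr|\le C\sigma^2 .$$

*Proof sketch.* We correct the flow to obtain an approximate orbit of (2) of high order. Around this orbit, the linearized filter has a positive kernel. The percentile rule adds a nonlocal term, which is nearly constant along the boundary. We therefore estimate the error modulo constants and recover the constant from the probability constraint. Appendix A gives the complete proof.

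### 2.3 Analysis of Equilibria and Cycles

**Proposition 1 (Equilibria).** *A domain is stationary for (3) if and only if it is a critical point of $\int_{\partial\Omega}p^{2-\pi}dS$ at fixed $\int_\Omega p^{2-\pi}dx$. A highest-density region of a Gaussian is stationary if and only if the Gaussian is isotropic.*

*Proof.* Under a normal variation $v$, the two integrals have derivatives $\int\mathcal H\,v\,p^{2-\pi}dS$ and $\int v\,p^{2-\pi}dS$. Criticality and stationarity therefore both mean that $\mathcal H$ is constant.

Now let $p\propto e^{-x^\top Bx/2}$ and $w=\|Bx\|$. On a level set of $p$,
$$\mathcal H=cw+\frac{\operatorname{tr}B}{w}-\frac{x^\top B^3x}{w^3}.$$
This is constant if $B$ is scalar. Otherwise, intersect the level set with the plane of two eigenvectors having different eigenvalues. There $w$ ranges over an interval and $x^\top B^3x$ is affine in $w^2$. Hence $\mathcal H=cw+c_1/w+c_2/w^3$, which is not constant. □

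Thus the flow can leave the highest-density region even when it starts there. It may also fail to settle. Equilibria are governed by the weight $p^{2-\pi}$, while the percentile rule conserves volume with the weight $p$, and this mismatch permits cycles.

**Theorem 2 (Periodic filtering).** *For every $\gamma\in(0,1)$, there is a smooth positive density on $\mathbb R^2$ for which (3) has a nonconstant time-periodic solution consisting of smooth convex domains of probability $\gamma$.*

*Proof sketch.* We choose a density for which the unit disc is stationary and its two translation modes have nonreal eigenvalues. A further parameter moves these across the imaginary axis, giving a Hopf bifurcation (Appendix B).

By Theorem 1, the filter follows this cycle for any prescribed number of periods once $\sigma$ is small, however slowly the teacher is updated.

## 3 Related Work

**Training under contamination.** The concentration steps of Rousseeuw & Van Driessen (1999) and iterative trimmed loss minimization (Shen & Sanghavi, 2019) alternate selection and fitting so as to decrease a single objective. Latent Outlier Exposure (Qiu et al., 2022) also optimizes a joint objective. The K-DSM filter, whose teacher comes from Tarvainen & Valpola (2017), fits a denoising loss but selects by a different statistic. We know of no earlier analysis of its selection dynamics. Zhai et al. (2016) observed that a small score norm need not indicate high density.

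**Threshold dynamics.** Merriman, Bence & Osher (1992) generated mean curvature flow by alternately blurring and thresholding a set. Evans (1993) and Barles & Georgelin (1995) proved convergence using a comparison principle. Swartz & Yip (2017) obtained a rate for smooth flows without one. Ruuth & Wetton (2003) introduced a volume-preserving threshold. Its convergence was proved by Laux & Swartz (2017), and on weighted manifolds by Krämer (2025). These last two results allow singularities but are conditional, and they use a variational structure.

Those theorems do not cover (2). The filter thresholds the norm of an average of ratios of convolutions, so adding training mass can either raise or lower a score. It also has arbitrarily long memory, and by Theorem 2 its limit is not a gradient flow in general.

**Tools.** The leading boundary profile of Gaussian kernel averages is known from density estimation (Berry & Sauer, 2017). Combining a high-order approximate solution with linear stability is due to Strang (1964). Chen, Hilhorst & Logak (2010) use high-order approximations for the mass-conserving Allen–Cahn equation. For weighted mean curvature and the instability of centred balls under radial weights, see Rosales et al. (2008).

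## 4 Exactly Solvable Cases

### 4.1 Heavy-Tailed Data

**Proposition 2 (One-sided trimming).** *Let $P$ be the standard Cauchy law and $\gamma>1/2$. Start from a bounded interval of probability $\gamma$ that is not centred at zero. Then (3) has an admissible solution for all time, and it converges to a half-line.*

*Proof.* Write the endpoints as $b_\pm=\tan(\vartheta\pm\pi\gamma/2)$. By symmetry we may assume $0<\vartheta<\pi(1-\gamma)/2$. Equation (3) reads $\dot b_\pm=c(\log p)'(b_\pm)\pm\lambda$. Since $(\log p)'(\tan\alpha)=-\sin2\alpha$,
$$\frac{d}{dt}(b_++b_-)=-2c\cos(\pi\gamma)\sin2\vartheta .$$
The right side is positive, bounded and increasing in $\vartheta$. The sum $b_++b_-$ is also increasing in $\vartheta$. Hence $b_+$ remains finite and tends to infinity, while $b_-$ tends to the $(1-\gamma)$-quantile. □

In the limit, all rejections fall in one tail.

### 4.2 Contaminated Data

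Let $d\ge2$. Let $P_0$ be the standard Gaussian conditioned on $\|x\|\le\bar R$, and let $G(r)=P_0(\|x\|\le r)$. Let $P_1$ be the law of $x_0+sX$, where $X\sim P_0$ and $\|x_0\|>4\bar R\max(1,s)$. Take
$$P=(1-\eta)P_0+\eta P_1,\qquad 0<\eta<\min(\gamma,1-\gamma).$$
Consider kept sets $B(0,R)\cup B(x_0,su)$ of probability $\gamma$, with $0<u<\bar R$. The radius $R$ then lies in the compact interval $I=G^{-1}\bigl[\frac{\gamma-\eta}{1-\eta},\frac{\gamma}{1-\eta}\bigr]\subset(0,\bar R)$. Put
$$\psi(r)=\frac{d-1}{r}+cr,\qquad u_*=\sqrt{(d-1)/c},\qquad \psi_*=\psi(u_*)=\min\psi .$$

**Proposition 3 (Selection by width).** *The flow preserves this family and is admissible while $0<u<\bar R$.*

*(a) If $s<\psi_*/\max_I\psi$, then $u$ reaches zero in finite time from every initial value.*

*(b) If $s>\psi_*/\min_I\psi$ and $u(0)\ge u_*$, then $u\ge u_*$ for as long as the solution is admissible.*

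*Proof.* Each point of the support has a unique nearest point in the kept set, which gives admissibility. On the two spheres, $\mathcal H$ equals $\psi(R)$ and $\psi(u)/s$. The multiplier $\lambda$ averages these values with weights $(1-\eta)G'(R)$ and $\eta G'(u)/s$. Thus
$$s\dot u=\frac{(1-\eta)G'(R)}{(1-\eta)G'(R)+\eta G'(u)/s}\Bigl(\psi(R)-\frac{\psi(u)}s\Bigr).$$
The prefactor is bounded away from zero. In case (a), $\dot u$ is at most a negative constant. In case (b), $\dot u>0$ at $u=u_*$. □

For fixed $\eta$ and small $s$, the second cluster is the densest part of the data. By (a) and Theorem 1, the filter at small noise nevertheless removes all but an arbitrarily small fraction of it. Conversely, (b) retains a fraction at least $G(u_*)$ of a cluster whose density vanishes as $\eta\to0$.

In that limit the two thresholds meet at $s_c=\psi_*/\psi(G^{-1}(\gamma))$. For $d=2$, $\gamma=0.8$ and large $\bar R$, this gives $s_c\approx0.82$. The filter can therefore remove tight groups of anomalies that density trimming would keep. It treats tight groups of normal observations in the same way.

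## 5 Conclusion

At small noise, score-norm filtering moves the edge of the training set by curvature and by the density gradient, in the ratio $1:(\pi-2)$. The EMA teacher sets the speed of this motion and leaves its limiting path unchanged. The flow can select clusters by width, break symmetry, and cycle.

**Limitations.** We assume population data, an exact student and a teacher initialized on a domain. Theorem 1 concerns finite intervals of flow time and does not cover singularities or failures of admissibility. We do not prove that the cycles attract nearby solutions, or that they persist forever at fixed $\sigma$. We ran no experiments, and the accuracy of the limit at K-DSM's default scale of $0.5$ is untested.

## Appendix A: The Curvature Limit: Complete Proofs

Constants may depend on $P$ and the admissible solution, but not on $\sigma$, $\rho$ or the step indices. A quantity is *negligible* if it is $O(\sigma^n)$ for every $n$. When $d=1$, boundaries are finite sets, $dS$ is counting measure and $H=0$.

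### A.1 Boundary expansion

**Lemma 1.** *Let $U$ be a domain near which $p$ is smooth and positive. Let $b\in\partial U$ have outward normal $n$. Then $F(\sigma,s,b)=f_U(b+\sigma sn)$ extends smoothly to $\sigma=0$, with*
$$F(0,s,b)=-M(s)n,\qquad -\langle n,\partial_\sigma F(0,0,b)\rangle=\mathcal H(b)/\pi .$$
*The denominator $Z_U(b+\sigma sn)$ also extends smoothly, with value $p(b)\Phi(-s)$ at $\sigma=0$. Both functions depend smoothly on any parameters on which $U$ depends smoothly. For bounded $s$, the derivative bounds are uniform over uniformly smooth families of domains.*

*Proof.* In orthonormal coordinates centred at $b$, the domain is locally $\{z_d\le-\varphi(z')\}$, where $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\Delta\varphi(0)=H$. Insert in (1) a fixed cutoff supported where $|\varphi(z')|\le\|z'\|/2$. The discarded part and all its derivatives are negligible.

Substitute $z=(\sigma w',\sigma w_d-\varphi(\sigma w'))$. The region becomes $\{w_d\le0\}$, and for $x=b+\sigma sn$,
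$$\frac{z-x}{\sigma}=w-\Bigl(s+\frac{\varphi(\sigma w')}{\sigma}\Bigr)n .$$
The integrands are smooth at $\sigma=0$, and each derivative is dominated by a polynomial times a Gaussian. This proves smoothness and gives the values at $\sigma=0$.

Now take $s=0$ and put $a=\partial_n\log p(b)$. The Gaussian average of $\varphi(\sigma w')/\sigma$ is $\sigma H/2$ to first order, so
$$\frac{Z_U}{p(b)}=\frac12-\sigma\phi(0)\Bigl(a+\frac H2\Bigr)+O(\sigma^2),\qquad \frac{Z_U\langle n,f_U\rangle}{p(b)}=-\phi(0)+\frac{\sigma a}{2}+O(\sigma^2).$$
Dividing, and using $4\phi(0)^2=2/\pi$, gives
$$-\langle n,f_U\rangle=\sqrt{2/\pi}+\sigma\Bigl[\frac2\pi\Bigl(a+\frac H2\Bigr)-a\Bigr]+O(\sigma^2).$$
The bracket equals $\mathcal H/\pi$. □

### A.2 Memory and moving coordinates

**Memory.** Set $\tau=\sigma^2/2$, $t_{-1}=0$ and $A_{-1}=\Omega_0$. Then
$$g_k=\sum_{j=-1}^{k-1}\omega_{kj}f_{A_j},\qquad \omega_{k,-1}=\rho^k,\qquad \omega_{kj}=(1-\rho)\rho^{k-1-j}\quad(j\ge0).$$
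For a sequence $(v_j)_{j\ge-1}$, define
$$\bar v_k=\sum_j\omega_{kj}v_j,\qquad \mathcal Dv_k=\frac{v_k-\bar v_k}{\tau}.$$
Since $\bar v_0=v_{-1}$ and $\bar v_{k+1}=\bar v_k+(1-\rho)\tau\mathcal Dv_k$,
$$v_k=v_{-1}+\tau\mathcal Dv_k+(1-\rho)\tau\sum_{0\le i<k}\mathcal Dv_i . \tag{4}$$
In particular, $\mathcal Dt_k=1$. Let $\ell_{kj}=(t_k-t_j)/\tau$. The indices at most $j$ have total weight $\rho^{k-1-j}\le e^{1-\ell_{kj}}$. Hence
$$\sum_j\omega_{kj}\ell_{kj}=1,\qquad \sum_j\omega_{kj}(1+\ell_{kj})^2\le C. \tag{5}$$

Call $j$ *recent* if $\ell_{kj}\le\sigma^{-1/4}$, and write $\sum'$ for sums over recent indices. The remaining indices have negligible total weight. For $A$ and $x$ in a fixed ball, $f_A(x)$ and its $x$-derivatives are bounded by powers of $1/\sigma$. The remaining indices therefore contribute negligibly to the teacher on bounded sets.

**Coordinates.** Let $\Gamma=\partial\Omega_0$. Parametrize $\partial\Omega_t$ by $X(y,t)$, $y\in\Gamma$, with $\partial_tX=V\nu$. The maps
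$$\Xi(y,r,t)=X(y,t)+r\nu(y,t)$$
give tubular coordinates of uniform width. For a small function $h$ on $\Gamma$, let $\Omega[t,h]$ be the set obtained from $\Omega_t$ by moving its boundary to $r=h(y)$. In these coordinates, write $dP=J(y,r,t)\,dy\,dr$ and $J_t=J(\cdot,0,t)$.

Let $\mathcal H[t,h]$ be the function $\mathcal H$ on the boundary of $\Omega[t,h]$, pulled back to $\Gamma$. The operator $L_tv=-\partial_a\mathcal H[t,av]\big|_{a=0}$ is the Laplacian of $\partial\Omega_t$ plus smooth lower-order terms.

### A.3 An approximate orbit

In this subsection, bounds on functions hold in every $C^l(\Gamma)$, with constants depending on $l$. A sequence $v$ of functions, which may depend on $\sigma$ and $\rho$, is *regular* if $v_{-1}=O(1)$ and $\mathcal Dv_k=O(1)$. By (4), a regular sequence satisfies
$$v_k=O(1),\qquad v_k-v_j=O\bigl(\tau(1+\ell_{kj})\bigr). \tag{6}$$
For a sequence $h$ of heights, put
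$$\tilde A_k=\Omega[t_k,h_k],\qquad x_k(y)=\Xi(y,h_k(y),t_k),\qquad \tilde g_k={\sum_j}'\omega_{kj}f_{\tilde A_j},$$
$$R_k(h)=\frac\pi\sigma\bigl(\|\tilde g_k\circ x_k\|-M(0)\bigr),\qquad Q_k(h)=P(\tilde A_k)-\gamma .$$
We seek $h$ for which $R_k$ is nearly constant on $\Gamma$ and $Q_k$ is nearly zero.

**Lemma 2.** *We have $R_k(0)=\lambda(t_k)+O(\sigma)$. If $h/\sigma$ and $v$ are regular and $|a|\le\sigma$, then*
$$\partial_aR_k(h+av)=\mathcal Dv_k-L_{t_k}v_k+O(\sigma), \tag{7}$$
$$\partial_a\mathcal DQ_k(h+av)=\int_\Gamma\bigl(J_t\,\mathcal Dv_k+v_k\,\partial_tJ_t\bigr)\Big|_{t=t_k}dy+O(\sigma). \tag{8}$$

*Proof.* Write $h$ for $h+av$ and fix a recent $j$. With $\xi_*=\tau(1+\ell_{kj})$, join $\tilde A_k$ to $\tilde A_j$ by the domains
$$U_\xi=\Omega[t_k-\xi\hat t,\;h_k-\xi\hat h],\qquad \hat t=\frac{t_k-t_j}{\xi_*},\quad \hat h=\frac{h_k-h_j}{\xi_*},\quad 0\le\xi\le\xi_* .$$
By (6), this family is uniformly smooth in $(\xi,y,a)$. The signed distance from $x_k(y)$ to $\partial U_\xi$ therefore has the form $\xi W(\xi,y,a)$, with $W$ uniformly smooth. At $\xi=0$, the function $W$ equals $W_0=\langle\hat t\,\partial_t\Xi+\hat h\nu,n\rangle$, where $n$ is the normal of $\tilde A_k$.

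Hold this family fixed and substitute $\xi=\sigma\zeta$. By Lemma 1, $f_{U_\xi}(x_k(y))$ is uniformly smooth in $(\sigma,\zeta,y,a)$. Its Taylor expansion at $\sigma=\zeta=0$ is
$$-M(0)n-\frac2\pi\zeta W_0n+\sigma\,\partial_\sigma F(0,0,x_k(y))+O\bigl((\sigma+\zeta)^2\bigr).$$
Evaluate at $\zeta=\sigma(1+\ell_{kj})/2$, average using (5), and take the norm. This gives
$$R_k(h)=\langle\partial_t\Xi+\mathcal Dh_k\,\nu,\;n\rangle+\mathcal H[t_k,h_k]+O(\sigma),$$
and the remainder has the same bound after differentiation in $a$.

Here $\partial_t\Xi=V\nu+h_k\partial_t\nu$. Both $\langle\nu,n\rangle-1$ and $h_k\langle\partial_t\nu,n\rangle$ are smooth functions of $(h_k,\nabla h_k)$ that vanish to second order at zero. Setting $h=0$ and using (3) gives the first claim. Differentiating in $a$, with $h=O(\sigma)$, gives (7).

Finally, $\partial_aQ_k=\int v_kJ(y,h_k,t_k)\,dy$. Apply $\mathcal D$ and expand the differences to first order. By (5) and (6), the remainder is $O(\tau)$. Since $\mathcal Dt_k=1$ and $h_k,\mathcal Dh_k=O(\sigma)$, we obtain (8). □

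**Lemma 3.** *There are heights $h$, with $h_{-1}=0$ and $h/\sigma$ regular, and numbers $\lambda_k=\lambda(t_k)+O(\sigma)$, such that*
$$R_k(h)=\lambda_k+O(\sigma^5),\qquad Q_k(h)=O(\sigma^5).$$

*Proof.* Suppose that $R_k(h)-\lambda_k=-\sigma^nr_k$ and $\mathcal DQ_k(h)=-\sigma^nq_k$, with $r_k,q_k=O(1)$. This holds for $n=1$ with $h=0$ and $\lambda_k=\lambda(t_k)$. We improve $n$ by one.

Starting from $z(t_0)=0$, solve on the successive intervals $[t_k,t_{k+1})$ the equation
$$\partial_tz=L_tz+r_k+\mu(t),\qquad \mu(t)=\frac{q_k-\int\bigl[J_tr_k+z\,(L_t^*J_t+\partial_tJ_t)\bigr]dy}{\int J_t\,dy}.$$
The adjoint is taken with respect to $dy$, and the coefficients are extended slightly beyond $T$ for the last interval. The choice of $\mu$ gives $\int(J_t\partial_tz+z\,\partial_tJ_t)\,dy=q_k$.

This is a linear parabolic equation on a closed manifold, with a bounded rank-one perturbation and forcing bounded in every Sobolev space. Duhamel's formula and Gronwall's inequality give $z=O(1)$. The equation then gives $\partial_tz=O(1)$, and $\partial_t^2z=O(1)$ within each interval.

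Define $v_{-1}=0$ and
$$v_k=z(t_k)+\tau\,\frac{z(t_{k+1})-z(t_k)}{t_{k+1}-t_k}.$$
Since $t_{k+1}-t_k=(1-\rho)\tau$, induction gives $\bar v_k=z(t_k)$. Thus $\mathcal Dv_k$ is the displayed difference quotient, and $v$ is regular. The right side of (7) equals $r_k+\mu(t_k)+O(\sigma)$, and that of (8) equals $q_k+O(\sigma)$.

Replace $h$ by $h+\sigma^nv$ and $\lambda_k$ by $\lambda_k+\sigma^n\mu(t_k)$. Both residuals become $O(\sigma^{n+1})$. Four corrections reach $n=5$. The bound on $Q_k$ follows from (4), since $Q_{-1}=0$. □

### A.4 Scores away from the boundary

**Lemma 4.** *Suppose that each $A_j$, $j<k$, has the form $\Omega[t_j,h_j']$ with $\|h_j'\|_\infty\le C\sigma$. There is a constant $N$ such that, for small $\sigma$:*

- *$\|g_k\|\le1/2$ at points of $\Omega_{t_k}$ at distance at least $N\sigma$ from its boundary;*
- *$\|g_k\|\ge1$ at points of $\operatorname{supp}P$ at distance at least $N\sigma$ from $\Omega_{t_k}$.*

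*Proof.* Each recent $A_j$ differs from $\Omega_{t_k}$ only within distance $C\sigma$ of its boundary. In the first case, $A_j$ therefore contains $B(x,(N-C)\sigma)$. Symmetry of the Gaussian gives $\|f_{A_j}(x)\|\le C(\sigma+e^{-(N-C)^2/4})$, which proves the first claim.

All the $A_j$ lie in one fixed ball, which also contains $x+\sigma g_k(x)$ by (1). The second claim thus needs proof only for $x$ in a bounded set.

Take such an $x\in\operatorname{supp}P$ with $r=\operatorname{dist}(x,\Omega_t)>0$. We claim that there is a unit vector $v$ with
$$\langle x-z,v\rangle\ge c_0r-C\bigl(\|x-z\|^2-r^2\bigr)\qquad\text{for all }z\in\Omega_t, \tag{9}$$
where $c_0>0$ is uniform. Let $\delta$ be a uniform radius of exterior tangent balls.

If $r\le\delta/2$, write $x=b+r\nu$ with $b\in\partial\Omega_t$ and take $v=\nu$. For $a=\langle z-b,\nu\rangle\ge0$, we have $\|z-b\|^2\ge2\delta a$, and hence $\|x-z\|^2-r^2\ge\delta a$. This last inequality is trivial for $a<0$. Since $\langle x-z,v\rangle=r-a$, we obtain (9).

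The pairs $(x,t)$ with $r\ge\delta/2$ form a compact set. At each of them, admissibility gives a unit vector $v$ strictly separating $x$ from its nearest points. By continuity, there are a neighbourhood of $(x,t)$ and an $\varepsilon>0$ such that, in this neighbourhood, $\langle x-z,v\rangle\ge\varepsilon$ whenever $z\in\Omega_t$ and $\|x-z\|^2\le r^2+\varepsilon$. For the other $z$, inequality (9) holds with a large $C$. A finite cover proves the claim.

For recent $j$, let $Y$ have density $m^{-1}e^{-\|z-x\|^2/2\sigma^2}p(z)$ on $A_j$, where $m$ is the normalizing constant. Then $\sigma f_{A_j}(x)=\mathbb EY-x$. The set $A_j$ contains a ball of radius $\sigma$ within distance $r+C\sigma$ of $x$, so $m\ge C^{-1}\sigma^de^{-(r+C\sigma)^2/2\sigma^2}$. Jensen's inequality gives the posterior moment bound also used in Appendix D of the K-DSM paper:
$$\mathbb E\|Y-x\|^2\le2\sigma^2\log(1/m)\le r^2+C\sigma .$$
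Inequality (9), with $t=t_k$, holds on $A_j$ up to an error $C\sigma$. Taking expectations gives $\langle-f_{A_j}(x),v\rangle\ge c_0r/\sigma-C$. The vector $v$ does not depend on $j$, so averaging and enlarging $N$ completes the proof. □

### A.5 Stability and proof of Theorem 1

Take $h$ and $\lambda_k$ from Lemma 3, and set $\tilde\theta_k=M(0)+\sigma\lambda_k/\pi$. Then $\|\tilde g_k\circ x_k\|=\tilde\theta_k+O(\sigma^6)$. From now on, bounds are in the supremum norm.

Let $E_k=\sigma^4e^{\Lambda t_k}$, where $\Lambda$ will be chosen at the end. We take $\sigma$ small enough that $E_k\le\sigma^3$ and $\Lambda\tau\sigma^{-1/4}\le1$. None of the constants below depends on $\Lambda$.

We prove by induction that $A_k=\Omega[t_k,h_k+e_k]$ for a continuous function $e_k$, that $P(A_k)=\gamma$, and that there are numbers $\beta_k$ with
$$\|e_k-\beta_k\|_\infty\le E_k,\qquad|\beta_k|\le2E_k,\qquad|\beta_k-\bar\beta_k|\le C_0\sigma E_k . \tag{10}$$
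Start with $e_{-1}=\beta_{-1}=0$, and assume the claim before step $k$.

**Step 1: The next kept set is a graph.** For recent $j$, the sets $A_j$ and $\tilde A_j$ differ by a layer of thickness at most $3E_k$. Within distance $N\sigma$ of $\partial\Omega_{t_k}$, the denominators in (1) are bounded below. There, $g_k-\tilde g_k$ and $\sigma\nabla(g_k-\tilde g_k)$ are $O(E_k/\sigma)$. By Lemma 1 and (5),
$$\tilde g_k(x_k(y)+\sigma s\nu)=-M(s)\nu+O(\sigma) \tag{11}$$
for bounded $s$, and this also holds after two differentiations in $s$. Thus $\|g_k\|$ increases along each normal segment of the layer, with slope comparable to $1/\sigma$.

Together with Lemma 4, this shows that for $\theta\in(1/2,1)$, the sublevel set $\{\|g_k\|\le\theta\}\cap\operatorname{supp}P$ has the form $\Omega[t_k,\cdot\,]$. Its probability is continuous and strictly increasing in $\theta$. For a large constant $C$, the thresholds $\tilde\theta_k+CE_k/\sigma$ and $\tilde\theta_k-CE_k/\sigma$ give heights above $h_k+E_k$ and below $h_k-E_k$, respectively. Since $Q_k=O(\sigma E_k)$, they bracket $\theta_k$. Hence $P(A_k)=\gamma$, and
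$$e_k=O(E_k),\qquad \chi_k:=\frac\pi2\,\sigma(\theta_k-\tilde\theta_k)=O(E_k).$$

**Step 2: Linearization.** Equation (1) gives the exact identity
$$f_{A_j}(x)-f_{\tilde A_j}(x)=\frac1{Z_{A_j}(x)}\int(1_{A_j}-1_{\tilde A_j})(z)\Bigl(\frac{z-x}\sigma-f_{\tilde A_j}(x)\Bigr)\phi_\sigma(z-x)p(z)\,dz .$$
Take $x=x_k(y)$. Freezing the integrand across the layer and replacing $Z_{A_j}$ by $Z_{\tilde A_j}$ costs $O(E_k^2/\sigma^2)$. By (11),
$$\hat n:=-\frac{\tilde g_k(x)}{\|\tilde g_k(x)\|}=\nu+O(\sigma),\qquad m_k:=\sigma\,\partial_\nu\|\tilde g_k\|(x)=\frac2\pi+O(\sigma).$$
Expand the equation $\|g_k(x+e_k\nu)\|=\theta_k$ and multiply by $\sigma/m_k$. The remainder is $O(E_k^2/\sigma+\sigma^7)=O(\sigma^2E_k)$, so
$$e_k={\sum_j}'\omega_{kj}K_{kj}e_j+\bigl(1+O(\sigma)\bigr)\chi_k+O(\sigma^2E_k). \tag{12}$$
Here $K_{kj}$ is the integral operator on $\Gamma$ with kernel
$$K_{kj}(y,y')=\frac{\sigma}{m_k}\Bigl\langle\hat n,\frac{x_j(y')-x}{\sigma}-f_{\tilde A_j}(x)\Bigr\rangle\frac{\phi_\sigma(x_j(y')-x)\,J(y',h_j(y'),t_j)}{Z_{\tilde A_j}(x)} .$$

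The same calculation gives the derivative of $\|\tilde g_k\circ x_k\|$ under a common shift of all heights, namely $(m_k/\sigma)\bigl(1-\sum'_j\omega_{kj}K_{kj}1\bigr)$. By (7) with $v\equiv1$, this derivative is $O(\sigma)$. Therefore
$${\sum_j}'\omega_{kj}K_{kj}1=1+O(\sigma^2). \tag{13}$$

**Step 3: The kernel is positive.** Put $w=(X(y',t_k)-X(y,t_k))/\sigma$. The region $\|w\|>\sigma^{-1/4}$ contributes negligibly, so we set the kernel to zero there. On the remaining region, $h_k=O(\sigma)$ in $C^1$ and (6) give
$$\frac{x_j(y')-x}{\sigma}=w+O\bigl(\sigma(1+\ell_{kj}+\|w\|)\bigr),\qquad \langle\nu,w\rangle=O(\sigma\|w\|^2).$$
By Lemma 1, $f_{\tilde A_j}(x)=-M(0)\nu$ and $Z_{\tilde A_j}(x)=p(x)/2$, each up to $O(\sigma(1+\ell_{kj}))$. Consequently,
$$K_{kj}(y,y')\,dy'=\Bigl[1+O\bigl(\sigma(1+\ell_{kj})(1+\|w\|^2)\bigr)\Bigr]\sqrt{2\pi}\,\sigma\,\phi_\sigma(\sigma w)\,dS(y'),$$
where $dS$ is surface measure on $\partial\Omega_{t_k}$. The bracket is $1+O(\sigma^{1/4})$, so $K_{kj}\ge0$.

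The Gaussian kernel on the right is symmetric, has integral $1+O(\sigma)$, and maps $p$ to $p+O(\sigma)$. Write $[e]$ for the average of $e$ with respect to $p\,dS$. It follows that
$$K_{kj}1=1+O\bigl(\sigma(1+\ell_{kj})\bigr),\qquad [K_{kj}e]=[e]+O\bigl(\sigma(1+\ell_{kj})\|e\|_\infty\bigr). \tag{14}$$

**Step 4: The threshold error is small.** For recent $j$, and for $j=k$, we have $P(A_j)-P(\tilde A_j)=-Q_j=O(\sigma E_k)$. On the layer between these sets, $J(y,r,t_j)=J_{t_k}(y)+O(\sigma)$. Hence
$$[e_j]=O(\sigma E_k). \tag{15}$$
Average (12) and use (5), (14) and (15). This gives $|\chi_k|\le C_0\sigma E_k$. The third inequality in (10) has not yet been used, so this defines $C_0$ without circularity. Setting $\beta_k=\bar\beta_k+\chi_k$ establishes that inequality at step $k$.

**Step 5: The error modulo constants.** By (4), $\beta_j-\bar\beta_k=O(\sigma E_k(1+\ell_{kj}))$. We decompose
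$${\sum_j}'\omega_{kj}K_{kj}\beta_j=\bar\beta_k{\sum_j}'\omega_{kj}K_{kj}1+{\sum_j}'\omega_{kj}(\beta_j-\bar\beta_k)+{\sum_j}'\omega_{kj}(K_{kj}1-1)(\beta_j-\bar\beta_k).$$
The first term is $\bar\beta_k+O(\sigma^2E_k)$ by (13). The second is negligible, because the unrestricted sum vanishes. The third is $O(\sigma^2E_k)$ by (5) and (14). Subtracting from (12) gives
$$e_k-\beta_k={\sum_j}'\omega_{kj}K_{kj}(e_j-\beta_j)+O(\sigma^2E_k).$$

For recent $j$, we have $E_j=E_ke^{-\Lambda\tau\ell_{kj}}\le E_k(1-\Lambda\tau\ell_{kj}/2)$ and $K_{kj}1\ge1/2$. Also $\sum'_j\omega_{kj}\ell_{kj}\ge1/2$. Positivity of the kernels and (13) now give
$$\|e_k-\beta_k\|_\infty\le E_k\Bigl(1+C\sigma^2-\frac{\Lambda\tau}{8}\Bigr).$$
The choice $\Lambda=16C$ proves the first inequality in (10). The second follows from $|\beta_k|\le|[e_k]|+E_k$ and (15). This closes the induction.

Finally, $h_k+e_k=O(\sigma)$, and
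$$\theta_k=\tilde\theta_k+O(E_k)=\sqrt{2/\pi}+\frac\sigma\pi\lambda(t_k)+O(\sigma^2).$$
This proves Theorem 1. □

## Appendix B: Periodic Solutions

We use the following form of the Hopf theorem (Da Prato & Lunardi, 1986; Lunardi, 1995, Section 9.3). Let $\mathcal Y\subset\mathcal X$ be real Banach spaces with a continuous dense embedding. Let $\mathcal F:\mathbb R\times\mathcal Y\to\mathcal X$ be smooth near $(\alpha_0,0)$, with $\mathcal F(\alpha,0)=0$. Suppose that:

- $D_m\mathcal F(\alpha_0,0)$ generates an analytic semigroup and has domain $\mathcal Y$;
- its spectrum meets the imaginary axis only in a pair of isolated, algebraically simple, nonzero eigenvalues;
- these eigenvalues cross the axis with nonzero speed as $\alpha$ varies.

Then $\dot m=\mathcal F(\alpha,m)$ has nonconstant periodic solutions that are arbitrarily small in $\mathcal Y$, for parameter values tending to $\alpha_0$.

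*Proof of Theorem 2.* **The density.** In polar coordinates near the unit circle, take
$$p(r,\vartheta)\propto\exp\Bigl(\varepsilon\cos\vartheta+\frac{(r-1)^2}{2c}(\varepsilon\sin\vartheta+\alpha)\Bigr).$$
The constant factor does not affect (3). Taking it small, we can extend $p$ to a smooth positive probability density that gives the unit disc probability $\gamma$. On the unit circle $\mathcal H=1$, so the disc is stationary.

For a curve $r=1+h(\vartheta)$, use the coordinate $m(\vartheta)=\int_1^{1+h(\vartheta)}p(r,\vartheta)\,r\,dr$. The probability constraint says that $m$ has mean zero. The flow becomes $\dot m=\mathcal F(\alpha,m)$, where $\mathcal F$ is smooth from the mean-zero subspace of the periodic Sobolev space $H^3$ to that of $H^1$.

**The linearization.** To first order, $H=1-h-h''$ and $\nu=e_r-h'e_\vartheta$. In terms of $h$, the linearized equation is therefore
$$\dot h=h''+h+\varepsilon Bh+\alpha h+\mu,\qquad Bh=\sin\vartheta\,(ch'+h),$$
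on the hyperplane $\int e^{\varepsilon\cos\vartheta}h\,d\vartheta=0$. The constant $\mu$ keeps this hyperplane invariant.

Identify the hyperplane with the mean-zero functions $u$ by subtracting the mean. Then $h=u-\varepsilon\,\overline{u\cos\vartheta}+O(\varepsilon^2)$, where the bar denotes the angular mean and the error is constant in $\vartheta$. The linearization becomes $\mathcal L_\varepsilon+\alpha$, with
$$\mathcal L_\varepsilon u=u''+u+\varepsilon\bigl(Bu-\overline{Bu}\bigr)-\varepsilon^2\,\overline{u\cos\vartheta}\,\sin\vartheta+O(\varepsilon^3).$$

This is an analytic family of lower-order perturbations of $\partial_\vartheta^2+1$, so each member generates an analytic semigroup. At $\varepsilon=0$, the eigenvalues are $1-n^2$ for $n\ge1$, each of multiplicity two. For small $\varepsilon$, two eigenvalues lie near zero and all others have real part below $-2$.

**The two leading eigenvalues.** Use cosine and sine bases. The map $u\mapsto Bu-\overline{Bu}$ sends first harmonics to second harmonics, with matrix $B_{21}$. Its component from second harmonics to first harmonics has matrix $B_{12}$. Direct calculation gives
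$$B_{21}=\frac12\begin{pmatrix}c&-1\\1&c\end{pmatrix},\qquad B_{12}=\frac12\begin{pmatrix}-2c&1\\-1&-2c\end{pmatrix}.$$
On second harmonics, $\partial_\vartheta^2+1=-3$. By second-order perturbation theory, the restriction of $\mathcal L_\varepsilon$ to its leading invariant plane has matrix $\varepsilon^2\mathcal M+O(\varepsilon^3)$, where
$$\mathcal M=\frac13B_{12}B_{21}-\begin{pmatrix}0&0\\1/2&0\end{pmatrix}=\frac1{12}\begin{pmatrix}1-2c^2&3c\\-3c-6&1-2c^2\end{pmatrix}.$$
The eigenvalues of $\mathcal M$ are
$$\frac{1-2c^2}{12}\pm\frac i4\sqrt{\pi(\pi-2)} .$$
Thus, for a fixed small $\varepsilon>0$, the two leading eigenvalues of $\mathcal L_\varepsilon$ are simple and nonreal. The parameter $\alpha$ translates the spectrum, so they cross the imaginary axis with unit speed at some $\alpha_0=O(\varepsilon^2)$. The Hopf theorem now gives small nonconstant periodic solutions.

**Convexity and smoothness.** These curves are $C^2$-close to the unit circle and hence bound convex domains. The height $h$ solves a uniformly parabolic quasilinear equation. Since
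$$H\,dS=\Bigl(1-\partial_\vartheta\arctan\frac{h'}{1+h}\Bigr)d\vartheta,$$
integration by parts shows that $\lambda(t)$ depends only on $h$ and $h'$. Repeated Schauder estimates therefore make the periodic solution smooth in space and time. □
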